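\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\En}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\beps}{\bar{\epsilon}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}
\mainmatter

\title{Bandits with an Edge:\\ The Optimal Sample Complexity of Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The optimal sample complexity of every graph}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
In the graphical bandit problem of Di Castro, Gentile and Mannor, each node of a graph has an unknown reward, and a query returns a noisy measurement of the reward difference across one edge. We determine, for every connected graph $G$ and up to a universal constant, how many queries are needed to find an $\epsilon$-optimal node with probability $1-\delta$. The answer is $\Theta(\rho(G)\,\epsilon^{-2}\log(1/\delta))$, where $\rho(G)$ is the least total edge conductance that makes all effective resistances at most one. With $n$ nodes and diameter $D$ one has $\rho(G)\le 2nD$, so this removes every factor $\log n$ from the original bound, and on graphs such as tori it gains a power of $n$. It also removes the union-bound and Gaussian-width terms from the bounds that later work on linear bandits provides. The algorithm runs in polynomial time. Its analysis rests on a covering bound for truncated Green functions that is uniform over all electrical networks.
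\end{abstract}

\section{Introduction}

We study a learner who has to pick the most valuable node of a known graph but can only measure differences. Each query names an edge and returns a noisy version of the difference between the values of its endpoints. The model was introduced by Di Castro, Gentile and Mannor \cite{dgm}. It describes, for instance, a web service that learns from clicks which of two displayed items is preferred, and that may display only certain pairs together.

The goal is to return a node within $\epsilon$ of the best, with probability at least $1-\delta$. Let the graph have $n$ nodes and diameter $D$, let $u$ be the gap between the two highest values, and put $\beps=\max\{\epsilon,u\}$. The main result of \cite{dgm} is a node elimination algorithm for general graphs with the sample complexity bound
\begin{equation}\label{e:old}
\frac{nD\log^2 n}{\beps^{\,2}}\,\log\frac{n\log n}{\delta}.
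\end{equation}
Its authors expected this bound to be loose, and they asked for lower bounds that reflect the topology.

In this paper we identify the graph parameter that governs the problem. Place nonnegative conductances on the edges so that the effective resistance between any two nodes is at most one, and let $\rho(G)$ be the least possible total conductance. It satisfies $\max\{n-1,D^2\}\le\rho(G)\le 2(n-1)D$. We prove that
\begin{equation}\label{e:new}
O\left(\frac{\rho(G)}{\beps^{\,2}}\,\log\frac{2}{\delta}\right)
\end{equation}
queries suffice (Proposition~\ref{p:main}). We also prove that, on every graph, any algorithm needs $\Omega(\rho(G)\epsilon^{-2}\log(1/\delta))$ queries for worst-case rewards (Proposition~\ref{p:lower}). Both constants are universal.

\medskip
\noindent{\bf Related work. }
Besides \eqref{e:old}, the paper \cite{dgm} gives the bound $O(n^2\beps^{-2}\log(1/\delta))$ for a line and $O(nD\beps^{-2}\log(l/\delta))$ for a tree with $l$ leaves. When all pairs can be compared, $O(n\epsilon^{-2}\log(1/\delta))$ queries suffice, by median elimination \cite{emm}; see \cite{fops} for other preference models.

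The strongest general tools we know of come from linear bandits \cite{slm}. Graphical bandits are a special case of the transductive linear bandits of Fiez et al.\ \cite{fjjr}, and $\rho(G)$ is the value of the corresponding optimal design problem. The guarantees of \cite{fjjr} are stated per instance. In the worst case, their method gives $O(\rho(G)\epsilon^{-2}\log(n/\delta))$ queries. Katz-Samuels et al.\ \cite{kjkj} replace the union bound by a Gaussian width, which here gives
\begin{equation}\label{e:width}
O\left(\frac{\gamma(G)+\rho(G)\log(1/\delta)}{\epsilon^2}\right),
\end{equation}
where $\gamma(G)=O(\rho(G)\log n)$ is a squared width recalled in Section~\ref{s:topologies}. We show that the term $\gamma(G)$ can be dropped on every graph. Maiti, Xu and Jamieson \cite{mxj} recently proved that a width term is unavoidable for fixed designs in linear bandits. They also give an adaptive algorithm that saves up to a logarithm by running median elimination on a short list of arms, which are pulled directly. A node of a graph cannot be pulled directly. Their lower bounds show that the analogue of \eqref{e:new} is false for general linear bandits: on the $d$-dimensional ball the design value is $O(d)$, yet adaptive algorithms need $\Omega(d^2/\epsilon^2)$ samples. A proof of \eqref{e:new} must therefore use a property specific to graphs. That property is Lemma~\ref{l:cover}.

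Effective resistance is known to control the error of score estimation from a given set of comparisons \cite{hos,chen}, and it has been used in adaptive preference elicitation \cite{cm}. Optimizing resistances over edge weights is studied in \cite{gbs}. Asymptotically optimal identification from pairwise comparisons, as $\delta\to0$, is treated in \cite{gr}. The terms we remove do not show up in that limit.

Several of our ingredients are borrowed. Sampling geometrically smaller sets at geometrically higher precision is the idea behind median elimination \cite{emm}, although we never eliminate a node. The way these sets grow was suggested by internal diffusion limited aggregation \cite{lbg}. One step of Lemma~\ref{l:cover} uses exit frequencies of stopping rules, as in \cite{lw}. The lower bound is the usual change of measure \cite{kcg,slm,fjjr}, adapted to the PAC criterion. The new parts are the covering lemma and the sampling rule that exploits it.

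\medskip
\noindent{\bf Content of the paper. }
Section~\ref{s:model} sets up the model and the tools. Section~\ref{s:topologies} evaluates $\rho$ on lines, trees and some other graphs. Section~\ref{s:net} contains the algorithm for general networks and its analysis, and Section~\ref{s:lower} the matching lower bound. Section~\ref{s:ext} deals with an unknown gap, and Section~\ref{s:disc} lists what remains open.

\section{Model and Preliminaries}\label{s:model}

This section recalls the model of \cite{dgm} and collects the facts we need about electrical networks and concentration. Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$.

\subsection{The Graphical Bandit Problem}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $D$. Node $i$ has an unknown reward $r_i\in\mathbb{R}$. Pulling the edge $(i,j)$ returns an independent copy of a random variable $E^{ij}\in[-1,1]$ with mean $r_j-r_i$, and $E^{ji}=-E^{ij}$. A node $i$ is \emph{$\epsilon$-optimal} if $r_i\ge\max_j r_j-\epsilon$. The \emph{gap} $u$ is the difference between the two highest rewards, and is zero if they are tied. Since the best node has a neighbor, $u\le1$.

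\begin{definition}
A possibly randomized algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it stops almost surely and returns an $\epsilon$-optimal node with probability at least $1-\delta$. Its sample complexity is the number of pulls it makes.
\end{definition}

The sample sizes in \cite{dgm} are set using $\beps=\max\{\epsilon,u\}$, so a bound in terms of $\beps$ presupposes that $u$, or a lower bound on it, is known. We keep this convention until Section~\ref{s:ext}. The lower bound $0$ can always be used.

\subsection{Electrical Networks}

A \emph{weighting} assigns a conductance $w_{ab}\ge0$ to each edge, with $w_{ab}=0$ for non-edges. Its total is $|w|$, and $d(a)=\sum_b w_{ab}$ is the weighted degree of $a$. For $f,h:V\to\mathbb{R}$ define
\begin{align*}
(Lf)(a)&=\sum_b w_{ab}\,(f(a)-f(b)),\\
\En(f,h)&=\sum_{\{a,b\}\in E}w_{ab}\,(f(a)-f(b))(h(a)-h(b))=\langle Lf,h\rangle ,
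\end{align*}
and write $\|f\|^2=\En(f,f)$. The effective resistance between $i$ and $j$ is
\[
R_w(i,j)=\sup_{\|f\|\le1}(f(i)-f(j))^2=\sup_f\big\{2(f(i)-f(j))-\|f\|^2\big\}.
\]
It is nonincreasing, convex and lower semicontinuous in $w$, and $R_{cw}=R_w/c$.

\begin{definition}
A weighting $w$ is \emph{admissible} if $R_w(i,j)\le1$ for all $i,j\in V$. We set $\rho(G)=\min\{|w| : w\text{ is admissible}\}$.
\end{definition}

The following standard facts hold whenever the edges of positive weight connect $V$, and in particular for admissible $w$ (see, e.g., \cite{lp}).
\begin{description}
\item[(F1)] \emph{Maximum principle.} If $Lf\le0$ outside a nonempty set $A$, then $f$ attains its maximum on $A$. If $Lf\ge0$ outside $A$, then $f$ attains its minimum on $A$.
\item[(F2)] \emph{Network reduction and Foster's theorem.} For every nonempty $P\subseteq V$ there are numbers $c_{ij}\ge0$, indexed by the unordered pairs in $P$, such that
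\[
\sum c_{ij}(f(i)-f(j))^2\le\|f\|^2\ \text{ for all } f,
\qquad
\sum c_{ij}R_w(i,j)=|P|-1 .
\]
They are the conductances of the Schur complement of $L$ on $P$. For $P=V$ they equal $w_{ij}$.
\end{description}

Fix an admissible $w$ and a root $o\in V$. The \emph{Green function} $g_i$ of node $i$ is the solution of $Lg_i=\one_i-\one_o$ with $g_i(o)=0$. Thus
\begin{equation}\label{e:repr}
\En(g_i,f)=f(i)-f(o)\quad\text{for all } f .
\end{equation}
From \eqref{e:repr} and (F1) we get $\|g_i-g_j\|^2=R_w(i,j)$ and
\begin{equation}\label{e:green}
g_i(j)=g_j(i),\qquad 0\le g_i(j)\le g_i(i)=\|g_i\|^2\le1 .
\end{equation}

Conductances will serve as sample sizes, so we need them to be integers.

\begin{lemma}\label{l:rho}
We have $\max\{n-1,D^2\}\le\rho(G)\le2(n-1)D$. Moreover, some admissible weighting with integer values has total at most $13\rho(G)$.
\end{lemma}
\begin{proof}
Let $w$ be admissible with $|w|=\rho(G)$. Fact (F2) with $P=V$ gives $|w|\ge n-1$. If $f$ is the graph distance from one end of a diameter, then $D^2\le\|f\|^2\le|w|$. For the upper bound, put weight $2D$ on each edge of a breadth-first spanning tree.

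By the theorem of Batson, Spielman and Srivastava \cite{bss}, with their parameter equal to $4$, there is a weighting $w'$ of $G$ with at most $4(n-1)$ nonzero entries whose Laplacian satisfies $L\preceq L'\preceq9L$. It is admissible, and taking traces gives $|w'|\le9|w|$. Rounding its entries up preserves admissibility and adds at most $4(n-1)\le4\rho(G)$ to the total. \qed
\end{proof}

\subsection{Large Deviations Inequalities}\label{s:ld}

Let $w$ be an admissible integer weighting and $m\ge1$ an integer. For $k\ge0$, \emph{batch $k$} of an edge $\{a,b\}$ with $w_{ab}>0$ consists of $8^km\,w_{ab}$ pulls, and $\hat E_k^{ab}$ is their average. Different batches use different pulls. For the analysis we regard all batches as drawn in advance, and call this collection the \emph{table}. An algorithm pays only for the batches it looks at. Define
\[
Z_k(f)=\sum_{\{a,b\}:\,w_{ab}>0}w_{ab}\,(f(b)-f(a))\,\hat E_k^{ab},
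\qquad
\xi_k(f)=Z_k(f)-\En(f,r).
\]
Both are linear in $f$. For fixed $f$, the variable $\xi_k(f)$ is a centered sum of independent terms. The edge $\{a,b\}$ contributes $8^kmw_{ab}$ terms, each confined to an interval of length $2|f(b)-f(a)|/(8^km)$. Hoeffding's inequality therefore gives
\begin{equation}\label{e:hoeff}
\Pr\Big(|\xi_k(f)|>\|f\|\sqrt{2z/(8^km)}\Big)\le2e^{-z}\qquad(z>0).
\end{equation}

\section{Lines, Trees and Other Topologies}\label{s:topologies}

Before turning to the algorithm, we evaluate $\rho$ in some basic cases. For a line, Lemma~\ref{l:rho} gives $\rho=\Theta(n^2)$, so the bound of \cite{dgm} for this topology has the right order. For trees there is a simple recursion.

\begin{proposition}\label{p:tree}
Let $G$ be a tree rooted at $o$. Put $\kappa(v)=0$ if $v$ has no children, and otherwise
\[
\kappa(v)=\Big(\sum_{c\text{ child of }v}(1+\kappa(c))^2\Big)^{1/2}.
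\]
Then $\kappa(o)^2\le\rho(G)\le2\kappa(o)^2$.
\end{proposition}
\begin{proof}
We show by induction that $\kappa(v)^2$ is the least total weight on the subtree of $v$ that puts every descendant within resistance $1$ of $v$. The branches at $v$ can be optimized separately. The branch of a child $c$ costs $1$ if $c$ has no children. Otherwise, giving resistance $s\in(0,1)$ to the edge $(v,c)$ leads to the cost $1/s+\kappa(c)^2/(1-s)$, whose minimum is $(1+\kappa(c))^2$. The claim follows because the largest resistance between two nodes is between one and two times the largest resistance to $o$. \qed
\end{proof}

For the complete binary tree of height $h$ we get $\kappa(o)=\sum_{j=1}^h2^{j/2}$, so $\rho=\Theta(n)$.

For any graph, let $R_{\max}$ be the largest resistance under unit weights. Then $\rho\le|E|R_{\max}$. Equality holds on edge-transitive graphs, since averaging a weighting over the automorphisms preserves admissibility. It is well known that $R_{\max}=\Theta(1)$ for bounded-degree expanders and for the three-dimensional torus, and that $R_{\max}=\Theta(\log n)$ for the two-dimensional torus \cite{crrst}. Table~\ref{t:rates} compares the resulting rates.

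\begin{table}[t]
\centering
\caption{Order of the sample complexity at fixed $\epsilon$ and $\delta$. The column for \cite{dgm} applies its tree bound to a breadth-first spanning tree, which gives less than \eqref{e:old}. The last column is tight.}\label{t:rates}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Graph & \cite{dgm} & Design and union bound & This paper\\
\hline
Complete binary tree & $n\log^2n$ & $n\log n$ & $n$\\
Bounded-degree expander & $n\log^2n$ & $n\log n$ & $n$\\
Two-dimensional torus & $n^{3/2}\log n$ & $n\log^2n$ & $n\log n$\\
Three-dimensional torus & $n^{4/3}\log n$ & $n\log n$ & $n$\\
\hline
\end{tabular}
\end{table}

The width term in \eqref{e:width} is, up to a constant, $\gamma(G)=\inf_{|w|=1}(\Ex\max_i\eta_i)^2$, where $\eta$ is a centered Gaussian vector with $\Ex(\eta_i-\eta_j)^2=R_w(i,j)$. If $|w|=1$, at least $n/2$ nodes have $d(i)\le4/n$. Any two of them satisfy $R_w(i,j)\ge1/d(i)\ge n/4$. Sudakov's minoration \cite{ver} then gives $\gamma(G)=\Omega(n\log n)$. Hence, at fixed $\delta$, the bound \eqref{e:new} improves on \eqref{e:width} by a factor of order $\log n$ on all graphs with $\rho=O(n)$.

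\section{Network Sample Complexity}\label{s:net}

We now treat an arbitrary connected graph. Fix an admissible integer weighting $w$ with total $W\le13\rho(G)$, and a root $o$. Let $\pi(y)=d(y)/(2W)$. This is a probability distribution on $V$ with $\pi(y)\ge1/(2W)$. Let $K$ be the least integer with $16^K>2W$.

\subsection{The Algorithm}

By \eqref{e:repr}, $Z_0(g_i)$ is an unbiased estimate of $r_i-r_o$. Making all $n$ of these estimates accurate at once is what costs a logarithm. Instead, we cut $g_i$ into horizontal slices and estimate the higher slices from larger batches, which are pulled on only a small part of the graph.

The algorithm maintains sets $B_1,\dots,B_K\subsetneq V$, where $B_K$ always stays empty. Batch $0$ is available on all edges, and batch $k\ge1$ on all edges with an endpoint in $B_k$. The \emph{level-$k$ witness} of a node $i$ is
\[
y_k(i)=\mathop{\rm argmax}_{y\notin B_k}\,g_i(y),\qquad k=1,\dots,K .
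\]
Ties are always broken by a fixed order on $V$. Set
\[
\tau_0(i)=0,\qquad \tau_k(i)=\max\{\tau_{k-1}(i),\,g_i(y_k(i))\}.
\]
The slices of $g_i$ and the current estimate of $r_i-r_o$ are
\begin{equation}\label{e:est}
h_{i,k}=g_i\wedge\tau_{k+1}(i)-g_i\wedge\tau_k(i),
\qquad
\hat r_i=\sum_{k=0}^{K-1}Z_k(h_{i,k}).
\end{equation}
Since $B_K$ is empty, $\tau_K(i)=g_i(i)$, and the slices sum to $g_i$. For $k\ge1$ we have $g_i\le\tau_k(i)$ outside $B_k$, so $h_{i,k}$ vanishes there. Hence $\hat r_i$ can be computed from the available batches.

The node with the highest estimate is the \emph{leader}. A clock runs from $0$ to $1$, and a node $y$ joins $B_k$ once it has been the level-$k$ witness of the leader for a total time of $16^k\pi(y)$. The output is the leader at a uniformly random time. We call this procedure \emph{Witness Refinement} (Algorithm~\ref{a:wr}). It takes a nonempty set $C$ of candidates, which equals $V$ except in Section~\ref{s:ext}.

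\begin{algorithm}[t]
\begin{algorithmic}[1]
\REQUIRE admissible integer weighting $w$, integer $m\ge1$, candidates $C\subseteq V$
\STATE Set $t=0$, and $B_k=\emptyset$, $t_k(y)=0$ for all $1\le k\le K$ and $y\in V$
\STATE Draw $U$ uniformly from $[0,1]$, and pull batch $0$ of every edge
\LOOP
\STATE Compute the leader $I=\mathop{\rm argmax}_{i\in C}\hat r_i$ from \eqref{e:est}, and let $x_k=y_k(I)$ for all $k$
\STATE $s\leftarrow\min_{1\le k\le K}\{16^k\pi(x_k)-t_k(x_k)\}$
\STATE \textbf{if} $t+s>U$ \textbf{then} stop and output $I$
\STATE $t\leftarrow t+s$, and $t_k(x_k)\leftarrow t_k(x_k)+s$ for all $k$
\FOR{each $k$ with $t_k(x_k)=16^k\pi(x_k)$}
\STATE Add $x_k$ to $B_k$, and pull batch $k$ of each edge at $x_k$ that does not have it yet
\ENDFOR
\ENDLOOP
\end{algorithmic}
\caption{The Witness Refinement Algorithm}\label{a:wr}
\end{algorithm}

\begin{proposition}[Main result]\label{p:main}
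Algorithm~\ref{a:wr} makes at most $3Wm$ pulls, and for every $\epsilon>0$ its output $I$ satisfies
\begin{equation}\label{e:tail}
\Pr\Big(r_I\le\max_{i\in C}r_i-\epsilon\Big)\le64\exp\big(-2^{-18}m\epsilon^2\big).
\end{equation}
Consequently, for every connected graph $G$, every $\epsilon\in(0,1]$ and every $\delta\in(0,1)$, there is an $(\epsilon,\delta)$-PAC algorithm whose sample complexity is always at most
\[
39\,\rho(G)\left\lceil\frac{2^{18}}{\max\{\epsilon,u\}^2}\log\frac{64}{\delta}\right\rceil
=O\left(\frac{\rho(G)}{\max\{\epsilon,u\}^2}\log\frac2\delta\right).
\]
\end{proposition}

The leader is chosen from the data, so its error can be atypical. We will bound this error by quantities attached to its witnesses. The clock then ensures that witnesses for which these quantities are large are in use for only a short time. For a node $x$ define
\[
\cF_x=\{\,g_i\wedge\tau\ :\ i\in V,\ 0\le\tau\le g_i(x)\,\},
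\qquad
M_k(x)=\sup_{f\in\cF_x}|\xi_k(f)| .
\]
The variables $M_k(x)$ are functions of the table alone. The next subsection shows that their size does not grow with $n$, even though $i$ ranges over all nodes.

\subsection{Truncated Green Functions}

On a tree, $g_i(x)$ is the resistance of the common part of the paths from $o$ to $i$ and to $x$. Then $g_i\wedge\tau=g_x\wedge\tau$ whenever $\tau\le g_i(x)$, so $\cF_x$ is a one-parameter family. This identity fails on graphs with cycles, but $\cF_x$ remains small.

\begin{lemma}\label{l:cover}
For every node $x$ and every integer $q\ge1$ there is a set $N_q\subseteq\cF_x$ of at most $q^4$ functions such that each $f\in\cF_x$ satisfies $\|f-f'\|\le\sqrt{8/q}$ for some $f'\in N_q$. One can take $N_1=\{0\}$.
\end{lemma}
\begin{proof}
In Steps 1--4 we fix $\tau\in(0,1)$ and cover the functions
\[
f_i=g_i\wedge\tau,\qquad i\in S=\{i: g_i(x)\ge\tau+1/q\}.
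\]
We may assume that $S$ is nonempty. Call $i,j\in S$ \emph{linked} if $g_i(j)\ge\tau$. By \eqref{e:green}, this relation is symmetric and reflexive.

\smallskip
\emph{Step 1: a set of pairwise unlinked nodes of $S$ has at most $q$ elements.}
Let $A$ be a nonempty such set and let $F=\sum_{i\in A}g_i$. We have $LF\le0$ outside $A$, so (F1) and \eqref{e:green} give
\[
|A|\,(\tau+1/q)\le F(x)\le\max_{j\in A}F(j)\le1+(|A|-1)\tau .
\]
Hence $|A|\le q$.

\smallskip
\emph{Step 2: a measure of mass at most $q$.}
Run the random walk $X_0=o,X_1,\dots$ with transition probabilities $w_{ab}/d(a)$. Initially all nodes of $S$ are active. Whenever the walk is at an active node $z$, mark $z$ and deactivate all active nodes linked to $z$, including $z$ itself. The marked nodes are pairwise unlinked. By Step 1, the numbers $\Lambda(z)=\Pr(z\text{ is ever marked})$ therefore satisfy $\sum_z\Lambda(z)\le q$.

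For $i\in S$, let $T_i$ be the time at which $i$ is deactivated, and let $\lambda_i$ be the law of $X_{T_i}$. The time $T_i$ is a stopping time. It is at most the hitting time of $i$, so it has finite mean. The node $X_{T_i}$ is marked and linked to $i$. Thus
\begin{equation}\label{e:lambda}
\lambda_i\le\Lambda\ \text{ pointwise},\qquad g_i\ge\tau\ \text{ on the support of }\lambda_i .
\end{equation}
Define
\[
\Delta(i,j)=\Big(\sum_z\Lambda(z)\,(g_i(z)-g_j(z))^2\Big)^{1/2}.
\]

\smallskip
\emph{Step 3: $\|f_i-f_j\|^2\le2\Delta(i,j)$ for all $i,j\in S$.}
Put $\nu_i=Lf_i+\one_o$. This function is nonnegative. Indeed, if $g_i(y)\ge\tau$, then $f_i$ is maximal at $y$, so $Lf_i(y)\ge0$. Otherwise $f_i(y)=g_i(y)$, and $f_i\le g_i$ gives $Lf_i(y)\ge Lg_i(y)\ge-\one_o(y)$. Since $f_i-f_j\le(g_i-g_j)_+$, it follows that
\begin{equation}\label{e:split}
\|f_i-f_j\|^2=\langle\nu_i-\nu_j,\,f_i-f_j\rangle
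\le\langle\nu_i,(g_i-g_j)_+\rangle+\langle\nu_j,(g_j-g_i)_+\rangle .
\end{equation}

We now compare $\nu_i$ with $\lambda_i$. Let
\[
v(y)=\frac1{d(y)}\,\Ex\sum_{t<T_i}\one\{X_t=y\}.
\]
Then $v\ge0$ and $v(i)=0$. By the Markov property,
\[
Lv(y)=\Ex\sum_{t<T_i}\big(\one\{X_t=y\}-\one\{X_{t+1}=y\}\big)=\one_o(y)-\lambda_i(y).
\]
So $L(v+g_i)=\one_i-\lambda_i$ is nonnegative outside the support of $\lambda_i$. By (F1) and \eqref{e:lambda}, $v+g_i\ge\tau$ everywhere. Consequently the function $\phi=v+f_i-\tau=\min\{v+g_i-\tau,\,v\}$ satisfies
\[
\phi\ge0,\qquad\phi(i)=0,\qquad L\phi=\nu_i-\lambda_i .
\]
Let $\psi=(g_i-g_j)_+$. Then $L\psi(y)\le0$ for every $y\ne i$. If $\psi(y)=0$, this holds because $y$ minimizes $\psi$. If $\psi(y)>0$, it holds because $L\psi(y)\le L(g_i-g_j)(y)=-\one_j(y)$. Therefore $\langle\nu_i-\lambda_i,\psi\rangle=\langle\phi,L\psi\rangle\le0$. As $\lambda_i$ is a probability distribution bounded by $\Lambda$, we obtain
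\[
\langle\nu_i,\psi\rangle\le\langle\lambda_i,\psi\rangle\le\langle\lambda_i,\psi^2\rangle^{1/2}\le\Delta(i,j).
\]
Exchanging $i$ and $j$ bounds the other term of \eqref{e:split}.

\smallskip
\emph{Step 4: a cover at level $\tau$.}
Let $P_\tau\subseteq S$ be a maximal set whose distinct elements satisfy $\Delta(i,j)>1/q$, and let $c_{ij}$ be given by (F2) for $P_\tau$. Using $R_w\le1$, then the symmetry $g_i(z)=g_z(i)$, and then \eqref{e:green}, we get
\begin{align*}
|P_\tau|-1\le\sum c_{ij}
&\le q^2\sum c_{ij}\,\Delta(i,j)^2
=q^2\sum_z\Lambda(z)\sum c_{ij}\,(g_z(i)-g_z(j))^2\\
&\le q^2\sum_z\Lambda(z)\,\|g_z\|^2\le q^3 .
\end{align*}
By maximality and Step 3, for each $i\in S$ there is $j\in P_\tau$ with $\|f_i-f_j\|^2\le2/q$. If $S$ is empty we set $P_\tau=\emptyset$.

\smallskip
\emph{Step 5: all levels.}
Let $N_q$ consist of $0$ and the functions $g_j\wedge\tau$ with $\tau\in\{1/q,\dots,(q-1)/q\}$ and $j\in P_\tau$. Its size is at most $1+(q-1)(q^3+1)\le q^4$.

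For $0\le\tau\le s$, the function $h=g_i\wedge s-g_i\wedge\tau$ is a nondecreasing $1$-Lipschitz function of $g_i$. Comparing edge by edge and using \eqref{e:repr},
\begin{equation}\label{e:slice}
\|h\|^2\le\En(g_i,h)=h(i)-h(o)\le s-\tau .
\end{equation}
Now take $f=g_i\wedge s$ with $0\le s\le g_i(x)$. If $s<2/q$, then \eqref{e:slice} with $\tau=0$ gives $\|f\|^2\le2/q$. Otherwise let $\tau=(\lfloor qs\rfloor-1)/q$. This is one of the chosen levels, and $\tau+1/q\le s<\tau+2/q$. In particular, $i$ belongs to the set $S$ of this level. By \eqref{e:slice} and Step 4, $f$ is within $2\sqrt{2/q}=\sqrt{8/q}$ of $N_q$. \qed
\end{proof}

A standard chaining argument (see, e.g., \cite{ver}) turns this into a tail bound.

\begin{lemma}\label{l:max}
For every node $x$, every $k\ge0$ and every $z\ge1$,
\[
\Pr\Big(M_k(x)>64\sqrt{z/(8^km)}\Big)\le e^{-z}.
\]
\end{lemma}
\begin{proof}
For $f\in\cF_x$ let $f^{(j)}$ be a nearest element of $N_{4^j}$. Then $f^{(0)}=0$ and $\|f-f^{(j)}\|\le\sqrt8\cdot2^{-j}$. Since $\xi_k$ is linear and $\|\cdot\|$ is a norm on the finite-dimensional space of functions vanishing at $o$,
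\[
\xi_k(f)=\sum_{j\ge1}\xi_k\big(f^{(j)}-f^{(j-1)}\big).
\]
The $j$th difference has norm at most $9\cdot2^{-j}$, and it takes at most $2^{16j-8}$ values as $f$ varies. Apply \eqref{e:hoeff} to each value, with $z+12j$ in place of $z$. The total failure probability is at most $\sum_{j\ge1}2^{16j-7}e^{-z-12j}\le e^{-z}$, because $2^{16}e^{-12}<1/2$. Outside this event, Jensen's inequality and $\sum_j j2^{-j}=2$ give
\[
\sqrt{8^km}\;M_k(x)\le9\sum_{j\ge1}2^{-j}\sqrt{2(z+12j)}\le9\sqrt{2(z+24)}\le64\sqrt z .
\]
This is the claimed bound. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

\emph{Number of pulls.}
After each completed iteration, and for each $k$, we have $\sum_yt_k(y)=t\le1$. We also have $t_k(y)\le16^k\pi(y)$, with equality exactly when $y\in B_k$. It follows that
\[
\pi(B_k)\le16^{-k}.
\]
So $B_k\ne V$, and $B_K$ is empty because $\pi(y)\ge1/(2W)>16^{-K}$ for all $y$. Every completed iteration adds a node to some $B_k$, so there are at most $nK+1$ iterations. Level $0$ costs $Wm$ pulls. Level $k\ge1$ costs at most
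\[
8^km\sum_{y\in B_k}d(y)=8^km\cdot2W\pi(B_k)\le2^{1-k}\,Wm .
\]
The total is at most $3Wm$.

\smallskip
\emph{Error of the estimates.}
Consider any state of the algorithm and any node $i$. The slices of $g_i$ sum to $g_i$, so \eqref{e:repr} gives
\[
\hat r_i-(r_i-r_o)=\sum_{k=0}^{K-1}\xi_k(h_{i,k}).
\]
We bound each term in two ways. First, all the levels $\tau_k(i)$ are at most $g_i(i)$, so $h_{i,k}$ is a difference of two members of $\cF_i$. Second, either $h_{i,k}=0$ or $\tau_k(i)<\tau_{k+1}(i)=g_i(y_{k+1}(i))$. In the latter case $h_{i,k}$ is a difference of two members of $\cF_{y_{k+1}(i)}$. Thus
\[
|\xi_k(h_{i,k})|\le2\min\big\{M_k(i),\,M_k(y_{k+1}(i))\big\}.
\]
This holds for every table, regardless of how the sets $B_k$ depend on it.

Fix a best candidate $i^*\in C$. Let $I$ be the leader and $x_1,\dots,x_K$ its witnesses. Apply the first bound to $i^*$ and the second to $I$. Since $\hat r_I\ge\hat r_{i^*}$,
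\begin{equation}\label{e:loss}
r_{i^*}-r_I\le2\sum_{k=0}^{K-1}\big(M_k(i^*)+M_k(x_{k+1})\big).
\end{equation}

\smallskip
\emph{Failure probability.}
Let $\ell=2^{-18}m\epsilon^2$. We may assume $e^{-\ell}\le1/64$, since otherwise \eqref{e:tail} is trivial. Call a node $y$ \emph{$k$-bad} if $M_k(y)>2^{-k-3}\epsilon$. Lemma~\ref{l:max} with $z=2^k\ell$ shows that, for each fixed $y$,
\[
\Pr(y\text{ is $k$-bad})\le e^{-2^k\ell}\le e^{-(k+1)\ell}.
\]
Suppose that, when the algorithm stops, neither $i^*$ nor $x_{k+1}$ is $k$-bad for any $k<K$. Then \eqref{e:loss} gives $r_{i^*}-r_I\le4\sum_{k<K}2^{-k-3}\epsilon<\epsilon$.

To control the final witnesses, fix the table and consider the run with $U=1$. To each iteration assign the interval $[t,t+s)\cap[0,1]$, where $t$ is the clock value at its start. These intervals partition $[0,1]$. For any value of $U$, the actual run follows this run and stops in the iteration whose interval contains $U$. By the choice of $s$, the intervals in which $x_k=y$ have total length at most $16^k\pi(y)$. Since $U$ is independent of the table, the final witnesses satisfy
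\[
\Pr(x_k=y\mid\text{table})\le16^k\pi(y)\qquad\text{for all } k\text{ and }y .
\]
Whether a node is bad is determined by the table. Therefore
\[
\Pr(x_{k+1}\text{ is $k$-bad})\le\sum_y16^{k+1}\pi(y)\Pr(y\text{ is $k$-bad})\le(16e^{-\ell})^{k+1}.
\]
Adding the corresponding events for $i^*$ and summing over $k$, we obtain
\[
\Pr(r_{i^*}-r_I\ge\epsilon)\le2\sum_{k\ge0}(16e^{-\ell})^{k+1}\le64e^{-\ell},
\]
which is \eqref{e:tail}.

Finally, take $C=V$ and $m=\lceil2^{18}\beps^{-2}\log(64/\delta)\rceil$. With probability at least $1-\delta$ we have $r_{i^*}-r_I<\beps$. If $\beps=\epsilon$, the output is then $\epsilon$-optimal. If $\beps=u$, it is the best node. The number of pulls is at most $3Wm\le39\rho(G)m$. \qed

\medskip
The procedure is computationally efficient. Finding $w$ is a semidefinite program (cf.\ \cite{gbs}), and solving it within a constant factor changes only the constant in the bound. The sparsification in Lemma~\ref{l:rho} takes polynomial time, and the Green functions require one matrix inversion. Since $W=O(n^2)$, the loop has $O(n\log n)$ iterations.

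\section{A Matching Lower Bound}\label{s:lower}

We next show that no algorithm does better in the worst case, on any graph, even when all observations are signs.

\begin{proposition}\label{p:lower}
Let $0<\epsilon\le1/6$ and $0<\delta<1/4$. Consider the instance on $G$ in which all rewards are zero and all edge values are uniform on $\{-1,1\}$. On this instance, the expected number of pulls of any $(\epsilon,\delta)$-PAC algorithm is at least
\[
\frac{\rho(G)}{12\,\epsilon^2}\,\log\frac1{4\delta}.
\]
\end{proposition}
\begin{proof}
Let $w_e$ be the expected number of pulls of edge $e$ on this instance, and assume that $T=|w|$ is finite. We claim that some $h:V\to[0,1]$ takes both values $0$ and $1$ and satisfies $\|h\|^2\le T/\rho(G)$, where the norm is that of $w$. If the edges of positive weight do not connect $V$, take the indicator of a component. Otherwise let $R=R_w(a,b)$ be the largest resistance. The weighting $Rw$ is admissible, so $RT\ge\rho(G)$. The function with $h(a)=1$ and $h(b)=0$ that is harmonic elsewhere has $\|h\|^2=1/R$, which proves the claim.

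Let $A$ be the event that the output $I$ has $h(I)\le1/2$. Replacing $h$ by $1-h$ if necessary, we may assume $\Pr(A)\ge1/2$. Consider a second instance, with rewards $3\epsilon h$ and edge values in $\{-1,1\}$. There, an output with $h(I)\le1/2$ is not $\epsilon$-optimal, so the probability of $A$ is $\Pr'(A)\le\delta$.

In the second instance the edge $e=(i,j)$ has mean $\theta_e=3\epsilon(h(j)-h(i))\in[-1/2,1/2]$. The Kullback--Leibler divergence of its first law from its second is
\[
\mathrm{KL}_e=-\tfrac12\log(1-\theta_e^2)\le\tfrac23\theta_e^2 .
\]
Lemma~1 of \cite{kcg} states that $\sum_ew_e\mathrm{KL}_e\ge\mathrm{kl}(\Pr(A),\Pr'(A))$ for any event $A$ determined at the stopping time, where $\mathrm{kl}$ is the binary relative entropy. Hence
\[
\frac{6\epsilon^2T}{\rho(G)}\ge6\epsilon^2\|h\|^2\ge\sum_ew_e\mathrm{KL}_e\ge\mathrm{kl}(1/2,\delta)\ge\frac12\log\frac1{4\delta},
\]
and the bound follows. \qed
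\end{proof}

Combining Propositions~\ref{p:main} and~\ref{p:lower} gives the characterization announced in the introduction.

\begin{corollary}
For every connected graph $G$, all $0<\epsilon\le1/6$ and all $0<\delta\le1/8$, the least worst-case sample complexity of an $(\epsilon,\delta)$-PAC algorithm is $\Theta(\rho(G)\epsilon^{-2}\log(1/\delta))$, with universal constants. This holds both for the expected and for the maximal number of pulls.
\end{corollary}

\section{Extensions}\label{s:ext}

A large gap can be exploited without being known in advance. The usual doubling scheme does this at the price of an iterated logarithm.

\begin{proposition}
For $\epsilon\in(0,1]$ and $\delta\in(0,1)$ there is an algorithm that is not given $u$ and that, with probability at least $1-\delta$, returns an $\epsilon$-optimal node after
\[
O\left(\frac{\rho(G)}{\beps^{\,2}}\Big(\log\frac2\delta+\log\log\frac4{\beps}\Big)\right)
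\]
pulls, where $\beps=\max\{\epsilon,u\}$.
\end{proposition}
\begin{proof}
In stage $s=1,2,\dots$ put $\epsilon_s=2^{-s}$, $\delta_s=\delta/(6s^2)$ and $m=\lceil2^{18}\epsilon_s^{-2}\log(64/\delta_s)\rceil$. Perform three steps, each with fresh samples. Run Algorithm~\ref{a:wr} with $C=V$ to obtain $a$. Run it with $C=V\setminus\{a\}$ to obtain $b$. Then pull a new batch $0$ of every edge and compute $Y=Z_0(g_a-g_b)$. Stop and output $a$ if $Y\ge2\epsilon_s$ or $\epsilon_s\le\epsilon$.

By \eqref{e:tail}, and by \eqref{e:hoeff} with $\|g_a-g_b\|\le1$, the inequalities
\[
r_a>\max_ir_i-\epsilon_s,\qquad r_b>\max_{i\ne a}r_i-\epsilon_s,\qquad|Y-(r_a-r_b)|\le\epsilon_s
\]
hold in all stages, except with probability at most $3\sum_s\delta_s<\delta$. Assume that they hold. If $Y\ge2\epsilon_s$, then $r_a\ge r_b+\epsilon_s>\max_{i\ne a}r_i$, so $a$ is the best node. If $\epsilon_s\le\epsilon$, then $a$ is $\epsilon$-optimal. So the output is correct.

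If $\epsilon_s\le u/3$, then $a$ is the best node and $Y\ge u-\epsilon_s\ge2\epsilon_s$. The algorithm therefore stops no later than the first stage with $\epsilon_s\le\beps/3$. A stage costs at most $7Wm$ pulls, and summing these geometrically growing costs gives the bound. \qed
\end{proof}

Algorithm~\ref{a:wr} also applies with a fixed budget of $T\ge39\rho(G)$ pulls. Take $m=\lfloor T/(3W)\rfloor$. Since \eqref{e:tail} holds for all $\epsilon$ with the same $m$, integrating it gives $\Ex[\max_ir_i-r_I]=O(\sqrt{\rho(G)/T})$.

\section{Discussion}\label{s:disc}

The worst-case cost of finding a near-optimal node depends on the graph, up to constants, only through $\rho(G)$. In other words, searching among all $n$ nodes costs no more than a fixed design that can compare any single pair of nodes reliably. Several questions remain.

First, our lower bound ranges over all reward vectors. When a gap $u>\epsilon$ is promised, Proposition~\ref{p:main} improves \eqref{e:old} on every graph, but we do not claim that $\rho(G)/u^2$ is the optimal rate under that promise. Nor do we address bounds that depend on the entire reward vector. Second, we have not tried to optimize the constants, and those in Proposition~\ref{p:main} are too large to be used as practical sample sizes. Third, Algorithm~\ref{a:wr} may use order $n\log n$ rounds of adaptivity, and we do not know how few are enough. Finally, Lemma~\ref{l:cover} relies on the maximum principle and on Foster's theorem. It would be useful to find other families of linear measurements for which the design value alone determines the sample complexity.

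\end{document}
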